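# On the hardness of lot sizing with constant storage deterioration, with applications to heat and power cogeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single item lot sizing where a fraction $1-\alpha$ of the stock is lost in each period and the production bounds do not change over time. For $\alpha=1$, this is a classical polynomially solvable problem. We show that losses destroy this tractability. If $\alpha$ is part of the input, the problem is strongly $\mathcal{NP}$-hard under Turing reductions, even without a minimum production level or a storage upper bound, and it has no linear extended formulation of polynomial size. In the same sense, it is strongly $\mathcal{NP}$-hard to decide whether one on/off heating unit of output $1$, with a tank of size $6/5$, can meet a given demand profile. If a constant minimum production level is part of the input, the problem is $\mathcal{NP}$-complete for every fixed rational $\alpha\in(0,1)$. The main tool is an exponential density estimate for sums of distinct powers of a number close to $1$.

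## 1 Introduction

Lot Sizing (LS) asks for a cheapest production plan meeting the demand for one good over a finite horizon. Two facts underlie much of its algorithmic theory. With constant production bounds, the problem is solvable in polynomial time. With arbitrary bounds, it is $\mathcal{NP}$-hard, but solvable in pseudopolynomial time.

Both facts concern a product that can be stored without loss, which heat cannot. Coniglio, Koster, and Spiekermann [CKS16] therefore consider a model, LS-DET, in which only a fraction $\alpha$ of the stock survives each period. They reduce two-stage robust lot sizing, and a robust cogeneration problem, to it. They also point out that they know of no specialized algorithm for the case their application needs, namely $\alpha<1$ with constant lower and upper production bounds.

We show that both classical facts fail in this case, unless $\mathcal P=\mathcal{NP}$.

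1. With $\alpha$ in the input, constant capacity lot sizing is strongly $\mathcal{NP}$-hard under Turing reductions, even without a minimum production level or a storage upper bound (Theorem 1). Unconditionally, it has no compact linear extended formulation (Corollary 1).
2. With constant lower and upper production bounds encoded in binary, the problem is $\mathcal{NP}$-complete for each fixed rational $\alpha\in(0,1)$ (Theorem 2).
3. With $\alpha$ in the input, even feasibility is strongly $\mathcal{NP}$-hard under Turing reductions, for an on/off plant in which only the demand varies over time (Theorem 3).

The usual reductions write the numbers of a knapsack instance into the capacities. In Theorems 1 and 3, the capacity is constant and all the data are small, so those numbers have to be built from powers of $\alpha$. We prove that suitable sums of powers exist, and we show how demands and costs can make each sum behave as one item. The existence proof is not constructive. However, finding the sums is itself a lot sizing problem, so a hypothetical efficient algorithm can be used to build the instance that encodes the knapsack.

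Section 2 reviews related work. Section 3 contains the density estimate and the first two theorems. Section 4 treats cogeneration plants, and Section 5 discusses what remains open.

## 2 Previous work

In this section, we recall the closest results on lot sizing and the sources of our number theoretic tools.

### 2.1 Lot sizing

Without losses, Florian and Klein [FK71] solve the constant capacity problem in polynomial time, and Pochet and Wolsey [PW93] give a compact extended formulation. Hellion, Mangione, and Penz [HMP12] add a constant minimum production level; see [Pap26] for faster algorithms. Mehiri, Absi, and Suzanne [MAS26] extend polynomiality to capacities given by a polynomial of fixed degree in time. Fink and Hurink [FH20] give a greedy algorithm for an on/off boiler with a buffer. For general capacities, $\mathcal{NP}$-hardness and a pseudopolynomial algorithm are found in [FLK80], and further hard cases in [BY82].

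With losses, Hsu [Hsu00] solves the uncapacitated problem, and Sargut and Işık [SI17] study perishable items under a constant capacity. The model of [CKS16] is developed further in [CKS18] and in the thesis [Spi19], whose full text was not available to us. A change of units turns losses into time dependent capacities. Hardness is thus to be expected when the loss rate varies freely over time. A constant rate, however, only produces capacities in geometric progression, and we know of no earlier hardness result for this case.

Wojtczak [Woj18] shows that knapsack problems with rational data are strongly $\mathcal{NP}$-complete. His reduction uses many different prime denominators, whereas our weights are powers of a single number.

### 2.2 Sums of powers

Feng [Fen16] determines when the values of polynomials with bounded integer coefficients at a fixed base are dense. Benjamini and Solomyak [BS09] study the spacings of such values for typical bases. We need a quantitative statement for a prescribed base and a prescribed degree. Its proof combines the Fourier approach of Erdős [Erd39], the pigeonhole argument of Thue and Pisot for producing linear recurrences (see [Sal63]), a minorant of Selberg (see [Vaa85]), and the following result.

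**Theorem (Blanksby and Montgomery [BM71]).** *A nonzero algebraic integer of degree $r$ which is not a root of unity has a conjugate of modulus greater than $1+1/(30r^2\ln(6r))$.*

## 3 Lot sizing with constant deterioration

In this section, we state the model and develop the arithmetic tools. We then prove hardness, first for variable and then for fixed $\alpha$.

### 3.1 Problem formulation

Let $T=\{1,\dots,n\}$. The variables $q_t,z_t,u_t$ denote production, setup, and storage. The demands $d_t\ge0$ and the initial storage $u_0$ are given. With constant bounds and a constant conservation factor $\alpha$, the model of [CKS16] reads:

$$
\begin{aligned}
\text{(LS-DET)}\qquad \min\ &\sum_{t\in T}(a_tq_t+b_tz_t+c_tu_t)\\
\text{s.t. }\ &\alpha u_{t-1}+q_t=u_t+d_t &&\forall t\in T\\
&0\le u_t\le\overline U &&\forall t\in T\\
&z_t\underline Q\le q_t\le z_t\overline Q,\quad z_t\in\{0,1\} &&\forall t\in T.
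\end{aligned}
$$

We call a problem *strongly $\mathcal{NP}$-hard* if it is $\mathcal{NP}$-hard under polynomial time Turing reductions when all numerators and denominators in the input are bounded by a polynomial in $n$. Such a problem has no pseudopolynomial algorithm unless $\mathcal P=\mathcal{NP}$.

The reductions for Theorems 1 and 3 start from Subset Sum [GJ79]. We are given nonnegative integers $w_1,\dots,w_k$ with sum $\bar w\ge1$ and an integer $0\le W\le\bar w$. The question is whether $\sum_iw_ix_i=W$ for some $x\in\{0,1\}^k$.

Let $B$ be the least even integer with $B\ge\max\{B_0,\,32k,\,4\log_2\bar w\}$, where $B_0$ is a sufficiently large absolute constant. Inequalities that hold for all large $B$ will be used without comment. Except in Section 3.4, we set

$$N=B^{50},\qquad \alpha=1-1/N,\qquad m=B^{48},\qquad \delta=2^{-B}.$$

### 3.2 Sums of powers of the conservation factor

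Let $\rho\in\{\alpha^2,\alpha^3\}$, so that $1/N\le1-\rho\le3/N$ and $\rho^m\ge1/2$. For a 0/1 vector $s=(s_0,s_1,\dots)$, define

$$P(s)=\sum_t s_t\rho^t,\qquad\text{and let}\qquad \sigma=\frac12\sum_{t=0}^{m-1}\rho^t.$$

We write $\|x\|$ for the distance from $x$ to the nearest integer.

**Lemma 1.** *If $1/100\le\xi\le2^B$, then $\sum_{t=0}^{m-1}\|\xi\rho^t\|^2\ge B$.*

*Proof.* First let $\xi\le B^{40}$, and put $h=\lfloor N/(\xi B^3)\rfloor\le m/2$. For $t<m/2$, the difference $\xi\rho^t-\xi\rho^{t+h}$ lies in $[B^{-3}/4,\,3B^{-3}]$. Hence one of its two terms is at distance at least $B^{-3}/8$ from the integers. This gives at least $m/4$ such indices, and the sum is at least $mB^{-6}/256\ge B$.

Now let $\xi>B^{40}$, and suppose that the sum is less than $B$. Split the indices into $B^5$ intervals of length $L=B^{43}$. On one of them, the sum is less than $B^{-4}$. There are thus $\zeta\in[\xi/2,\xi]$ and integers $A_t$ with

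$$|A_t-\zeta\rho^t|<B^{-2}\qquad(0\le t<L).\tag{1}$$

Let $S$ be the shift operator, $SA_t=A_{t+1}$.

*Step 1: a short recurrence.* Consider the $2^{2B}$ polynomials $R$ of degree less than $2B$ with coefficients in $\{0,1\}$. The values $\zeta R(\rho)$ lie in $[0,2B2^B]$. Subtracting two with close values gives $R_1\ne0$ with coefficients in $\{0,\pm1\}$ and $|\zeta R_1(\rho)|<1/2$.

Next, let $r'=\lceil(\log_2\xi)/5\rceil$. There are $64^{r'}\ge2^{r'}\xi$ polynomials of degree less than $r'$ with coefficients in $\{0,\dots,63\}$, and their values $\zeta R(\rho)$ lie in $[0,63r'\xi]$. We obtain $R_2\ne0$ of degree less than $r'$, with integer coefficients of modulus at most $63$ and $|\zeta R_2(\rho)|<1/2$.

By (1), whenever $t+\deg R_i<L$, the integer $R_i(S)A_t$ has modulus less than $1$, and so it vanishes. Extend $A$ to an infinite integer sequence by the recurrence $R_1(S)A=0$. The sequence $R_2(S)A$ satisfies the same recurrence and starts with $2B$ zeros, so it is identically zero.

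Let $f$ be the monic rational polynomial of least degree with $f(S)A=0$. It divides $R_1$ and $R_2$. Hence $f\in\mathbb Z[x]$, its roots have modulus at most $2$, and its degree $r$ satisfies $2^r\le\xi^{1/5}$.

*Step 2: every nonzero root of $f$ is a root of unity.* Otherwise, by [BM71], $f$ has a root $\theta$ with $|\theta|\ge1+B^{-3}$. Put $f_\theta=f/(x-\theta)$ and $y_t=f_\theta(S)A_t$. Then $y_t=\theta^ty_0$.

We have $y_0\ne0$. Indeed, if a nonzero complex polynomial of degree less than $r$ annihilated the integer sequence $A$, so would a nonzero rational one.

The moduli of the coefficients of $f_\theta$ sum to at most $3^r$. For $t\le L-r$, the algebraic integer $y_t\in\mathbb Z[\theta]$ and all its conjugates therefore have modulus at most $3^r(2^B+1)\le4^B$. The norm of $y_0$ is a nonzero integer, so $|y_0|\ge4^{-B(r-1)}$. It follows that

$$(1+B^{-3})^{L-r}\le|y_{L-r}/y_0|\le4^{B^2},$$

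which is false for $L=B^{43}$.

*Step 3: comparison with a polynomial.* Write $f=(x-1)^jg$ with $g\in\mathbb Z[x]$ and $g(1)\ne0$. By Step 2, the moduli of the coefficients of $g$ sum to at most $2^r\le E:=\xi^{1/5}$. If $|\theta|=1$, then $|\rho-\theta|^2=(1-\rho)^2+\rho|1-\theta|^2$. Thus every root of $g$, including a possible root $0$, satisfies $|\rho-\theta|\ge\rho|1-\theta|$. Consequently, $|g(\rho)|\ge\rho^r|g(1)|\ge1/2$.

Put $p_t=g(S)A_t$ and $\zeta'=\zeta g(\rho)$. Then

$$|\zeta'|\ge\xi/4,\qquad |p_t-\zeta'\rho^t|\le E\quad(0\le t<L-r).$$

In particular, $p_0\ne0$. Since $(S-1)^jp=0$, the integer sequence $p$ is a polynomial in $t$ of some degree $e<r$.

Let $h=B^{41}$ and $\kappa=1-\rho^h\ge B^{-9}/2$. We have $(S^h-1)^{e+1}p_0=0$, while $(S^h-1)^ep_0=h^e(S-1)^ep_0$ is a nonzero multiple of $h^e$. As $(e+1)h<L-r$, this gives

$$|\zeta'|\kappa^{e+1}\le2^{e+1}E,\qquad h^e\le|\zeta'|\kappa^e+2^eE\le3\cdot2^eE/\kappa.$$

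Using $2/\kappa\le h/2$, we obtain

$$\frac\xi4\le\frac{2E}\kappa\Big(\frac2\kappa\Big)^e\le\frac{2E}\kappa\Big(\frac h2\Big)^e\le\frac{6E^2}{\kappa^2}\le24B^{18}\xi^{2/5}.$$

This contradicts $\xi>B^{40}$. □

The density estimate follows.

**Lemma 2.** *If $|Y-\sigma|\le25$, there is $s\in\{0,1\}^m$ with $|P(s)-Y|<\delta$.*

*Proof.* For $|v|\le1$, let $\psi(v)=1-|v|+\sin(2\pi|v|)/(2\pi)$. This function decreases from $1$ to $0$ as $|v|$ increases. Direct integration gives

$$\varphi(x):=\int_{-1}^1\psi(v)e^{2\pi ivx}\,dv=\frac{\sin^2(\pi x)}{\pi^2x^2(1-x^2)},$$

so $\varphi(x)\le0$ for $|x|\ge1$. For a uniformly random $s\in\{0,1\}^m$,

$$\frac1\delta\,\mathbb E\,\varphi\Big(\frac{P(s)-Y}\delta\Big)=\int_{|\xi|\le2^B}\psi(\delta\xi)\cos\big(2\pi\xi(Y-\sigma)\big)\prod_{t<m}\cos(\pi\xi\rho^t)\,d\xi.$$

The integrand is nonnegative for $|\xi|\le1/100$, and it is at least $1/2$ for $|\xi|\le1/m$. Elsewhere its modulus is at most $e^{-4B}$, by Lemma 1 and the inequality $|\cos\pi x|\le e^{-4\|x\|^2}$. The integral is therefore at least $1/m-2^{B+1}e^{-4B}>0$. Hence $\varphi((P(s)-Y)/\delta)>0$ for some $s$. □

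We also need to specify very precise numbers by means of demands with small denominators.

**Lemma 3.** *Given a rational $\lambda$ and an integer $1\le r\le N$, one can compute in polynomial time multiples $e_1,\dots,e_r$ of $N^{-5}$ such that $0\le e_j<N^{-4}$ for $j<r$, $|e_r-\lambda|\le N^{-3}$, and*

$$0\le\lambda-\sum_{j=1}^r\alpha^{r-j}e_j<N^{-r-4}.$$

*Proof.* We solve $\sum_jD_j(N-1)^{r-j}N^{j-1}=\lfloor\lambda N^{r+4}\rfloor$ in integers. As $N-1$ is invertible modulo $N$, we can successively choose $D_1,\dots,D_{r-1}\in\{0,\dots,N-1\}$ so that the equation holds modulo $N,N^2,\dots,N^{r-1}$. This determines an integer $D_r$. The numbers $e_j=D_jN^{-5}$ satisfy the displayed inequality, which implies $|e_r-\lambda|\le rN^{-4}$. □

### 3.3 Strong hardness with a constant capacity

We can now state our main result.

**Theorem 1.** *Computing an optimal solution of LS-DET is strongly $\mathcal{NP}$-hard under Turing reductions. This holds even if $\alpha=1-1/N$ for an input integer $N\le n^2$, and*

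- *$\underline Q=0$, $\overline Q=1$, $\overline U=\infty$, and $u_0=0$;*
- *$a_t=0$ and $b_t,c_t\in\{0,\dots,N^4\}$;*
- *every demand is a multiple of $N^{-5}$ in $[0,N]$.*

We first show how to make an optimal solution aim at a prescribed storage value. A *prefix* is a list of demands for the periods $1,\dots,n_0$, where $m\le n_0\le N/2$ and each demand is a multiple of $N^{-5}$ in $[0,1]$. A vector $z\in\{0,1\}^{n_0}$ is *admissible* if the plan $q=z$, started from $u_0=0$, keeps the storage nonnegative. We denote its final storage by $u(z)$.

A *penalty* is an affine function $\Phi(z)$ with integer coefficients, those of the variables lying in $[0,N^3]$, which is nonnegative on admissible vectors. Let $Z$ be the set of its admissible zeros.

**Lemma 4.** *Given a prefix, a penalty, and a rational $\lambda\in[N^{-2},N/2]$, one can construct in polynomial time an instance as in Theorem 1 with the following property. If some $z\in Z$ has $|u(z)-\lambda|\le\delta$, then the instance is feasible, and the first $n_0$ setups of every optimal solution form a vector $z'\in Z$ with $|u(z')-\lambda|\le6N\delta$.*

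*Proof.* Append $B$ periods, so that $n=n_0+B<N$. Their demands are the numbers of Lemma 3 for $r=B$ and the target $\alpha^B(\lambda-\delta)$, and they are nonnegative. Add the $B$ new setup variables to $\Phi$, and extend the vectors of $Z$ by zeros. For $z\in Z$, the plan $q=z$ ends with storage

$$\bar u(z)=\alpha^B\big(u(z)-\lambda+\delta\big)+\eta,\qquad0\le\eta\le\delta,\tag{2}$$

where $\eta$ does not depend on $z$. Nothing is produced in the new periods, so this plan is feasible exactly when $\bar u(z)\ge0$.

Let $b_t$ be $Nt$ plus the coefficient of $z_t$ in $\Phi$. Let $c_t=N-1-t$ for $t<n$, and $c_n=0$. Multiplying the $t$-th balance equation by $Nt$ and summing yields

$$\sum_tNt(q_t-d_t)=Nn\,u_n-\sum_tc_tu_t.$$

Up to an additive constant, the objective is therefore

$$\Gamma=\Phi(z)+\sum_tNt(z_t-q_t)+Nn\,u_n.$$

In a feasible solution $q\le z$, so its first $n_0$ setups are admissible and all three terms are nonnegative.

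If $z\in Z$ and $|u(z)-\lambda|\le\delta$, the plan $q=z$ is feasible and has $\Gamma\le3N^2\delta<1$. An optimal solution $(q',z',u')$ then has $\Phi(z')=0$, by integrality. Moreover,

$$0\le\bar u(z')=u'_n+\sum_t\alpha^{n-t}(z'_t-q'_t)\le\Gamma/N\le3N\delta.$$

The claim follows from (2). □

*Proof of Theorem 1.* Let $\rho=\alpha^3$, and suppose that we have an oracle for the instances of the theorem.

*Step 1: computing sums of powers.* Take a prefix of $3m$ zero demands and the penalty $\sum_{3\nmid t}z_t$. The values $u(z)$ for $z\in Z$ are exactly the numbers $P(s)$ for $s\in\{0,1\}^m$. Let $Y$ be rational with $|Y-\sigma|\le25$. By Lemmas 2 and 4, one oracle call finds $s$ with

$$|P(s)-Y|\le6N\delta.\tag{3}$$

*Step 2: blocks.* To $s\in\{0,1\}^m$ we associate a *block* of $m+3$ *slots*, numbered $0,\dots,m+2$, of three periods each. Put $\pi_0=\pi_{m+1}=0$ and $\pi_p=s_{m-p}$ for $1\le p\le m$. The following slots are *active*:

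| Slot | Lead $l$ | Allowance $g$ |
|---|---|---|
| opening slot $0$ | 1 | 1 |
| inner slot $p\in\{1,\dots,m+1\}$ with $\pi_p\ne\pi_{p-1}$ | 2 | 1 |
| closing slot $m+2$ | 1 | 0 |

The last period of an active slot is called *late* and has demand $1-g/N$. The period $l$ steps before it is called *early*. Periods that are neither early nor late are *barred*. Only late periods have a demand.

Our prefix is the concatenation of the blocks of $k$ vectors $s^1,\dots,s^k$, to be chosen in Step 4, with its first positive demand lowered by $1/(2N)$. It has at most $N/(16B)$ slots.

*Step 3: a penalty leaving one choice per block.* Number the active slots of the whole prefix by $j=1,\dots,J$. Let $M_j$ be the number of setups up to the end of active slot $j$, and let $y_j$ be the setup variable of its early period. Define

$$V_j=\sum_{i\le j}(g_i-l_iy_i),\qquad \Phi_1=\sum_j(M_j-j)+\sum_{t\text{ barred}}z_t,$$

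$$\Phi_2=\sum_{j\text{ inner}}(V_{j-1}+V_j-1)+\sum_{j\text{ closing}}V_j,\qquad \Phi=N^2\Phi_1+\Phi_2.$$

Let $z$ be admissible. The total demand up to active slot $j$ exceeds $j-1$, so $M_j\ge j$. Thus $\Phi_1\ge0$. Equality means that each active slot has exactly one setup, early or late, and that there are no others.

Suppose $\Phi_1=0$, and let $v$ denote $N$ times the storage at the end of a slot. An inactive slot replaces $v$ by $\rho v$. Active slot $j$ replaces it by

$$\rho v+g_j-N(1-\alpha^{l_j})\,y_j,\tag{4}$$

with an extra $1/2$ when $j=1$. Here $N(1-\alpha)=1$ and $N(1-\alpha^2)=1+\alpha=2-1/N$. Since $v\ge0$ throughout, after active slot $j$ we have

$$0\le v\le V_j+1/2+j/N<V_j+1.$$

Hence $V_j\ge0$. At an inner slot, $V_j-V_{j-1}=\pm1$, so $V_{j-1}+V_j\ge1$. Every term of $\Phi_2$ is therefore nonnegative.

On all 0/1 vectors, $|\Phi_2|\le J(2J+1)<N^2$. The coefficients of the variables lie in $[1,J+1]$ for $\Phi_1$, and have modulus at most $4J$ for $\Phi_2$. So $\Phi$ is a penalty, and its admissible zeros satisfy $\Phi_1=\Phi_2=0$.

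These equalities force the following behavior in block $i$. The block is entered with $V=0$. The opening slot sets $V$ to a value $x_i\in\{0,1\}$. Each active inner slot exchanges the values $0$ and $1$, and the closing slot resets $V$ to $0$. Thus $z$ is determined by $x\in\{0,1\}^k$, and we write $z=z(x)$.

Conversely, every $z(x)$ is admissible. As long as $0\le v\le2$, each slot changes $v-V$ by at most $6/N$, apart from the initial $1/2$. By induction, $|v-V-1/2|\le1/4$ at the end of every slot, and no demand occurs between these times. We conclude that $Z=\{z(x):x\in\{0,1\}^k\}$ and that $u^*:=u(z(0))$ lies in $[1/(4N),\,3/(4N)]$.

*Step 4: the weight of a block.* Under $z(x)$, the early variable in block $i$ equals $1-x_i$ in the opening slot and $x_i$ in the closing slot. In an active inner slot $p$, it equals a constant plus $(\pi_p-\pi_{p-1})x_i$. By (4), the coefficient of $x_i$ in the value of $v$ at the end of the block is

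$$\rho^{m+2}-1-(1+\alpha)\sum_{p=1}^{m+1}(\pi_p-\pi_{p-1})\rho^{m+2-p}=\mu\big(P(s^i)-Y_0\big),$$

where summation by parts gives

$$\mu=(1+\alpha)\rho(1-\rho)\in\Big[\frac1N,\frac6N\Big],\qquad Y_0=\frac{2\sigma+\rho^m+\rho^{m+1}}{(1+\alpha)\rho}\in[\sigma,\sigma+2].$$

Use Step 1 to compute $s^i$ for the target

$$Y_i=Y_0+\rho^{-(k-i)(m+3)}\,w_i/\bar w\in[\sigma,\sigma+4].$$

The later blocks multiply the contribution of block $i$ by $\rho^{(k-i)(m+3)}$. By (3), for every $x$,

$$\Big|u(z(x))-u^*-\frac\mu{N\bar w}\sum_iw_ix_i\Big|\le6k\mu\delta\le\delta.\tag{5}$$

Apply Lemma 4 with $\lambda=u^*+\mu W/(N\bar w)$, and call the oracle once more. If the Subset Sum instance is solvable, the oracle returns a vector $z(x)$ with

$$\Big|\sum_iw_ix_i-W\Big|\le7N\delta\cdot\frac{N\bar w}\mu\le7N^3\bar w\delta<1.$$

This $x$ is a solution. Checking the oracle's answer therefore decides Subset Sum, with $k+1$ calls in total. □

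Intuitively, producing early rather than late wastes a little stock. A block links many such decisions into two alternative patterns whose losses almost cancel, and Lemma 2 lets us prescribe the small difference that is left.

The same construction has an unconditional polyhedral consequence, in contrast with [PW93].

**Corollary 1.** *There are a constant $c>0$ and instances as in Theorem 1, with arbitrarily large $n$, for which every linear extended formulation of the convex hull of the feasible solutions has at least $2^{n^c}$ inequalities.*

*Proof.* Pokutta and Van Vyve [PVV13] give 0/1 knapsack polytopes with $k$ variables, weights of polynomial encoding length, and extension complexity $2^{\Omega(\sqrt k)}$. After complementing the variables, such a polytope has the form $K=\operatorname{conv}\{x\in\{0,1\}^k:\sum_iw_ix_i\ge W\}$.

Carry out the construction above, with $s^i$ supplied by Lemma 2 and $\lambda=u^*+\mu(W-\frac12)/(N\bar w)$. By (2) and (5), $z(x)$ is the setup vector of a feasible solution exactly when $\sum_iw_ix_i\ge W$. The valid inequality $\Phi\ge0$ thus defines a face that maps affinely onto $K$. Taking faces and affine images does not increase extension complexity, and $n\le N=k^{O(1)}$. □

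### 3.4 A fixed conservation factor

In Theorem 1, $\alpha$ tends to $1$ as the instance grows. With a minimum production level, any loss at all is enough for hardness. The idea is to write the instance into the digits of $\underline Q$.

**Theorem 2.** *Fix a rational $\alpha\in(0,1)$. Deciding whether LS-DET, with data encoded in binary, has a solution within a given budget is $\mathcal{NP}$-complete. This holds even with $\overline Q=1$, $\overline U=\infty$, $u_0=0$, $a_t,b_t\ge0$, $c_t=0$, and a single nonzero demand.*

*Proof.* For fixed $z$, the problem is a linear program, so it is in $\mathcal{NP}$. We reduce from Exact Cover, with sets $C_1,\dots,C_k\subseteq\{1,\dots,r\}$ and each element in at most three sets [GJ79].

*Construction.* Fix an integer $\nu$ with $\gamma:=\alpha^\nu\le1/4$. Put $p_i=(r+2)(2ki^2+i)$ and $K=2p_k+2$. The differences $p_i-p_l$ for $i\ne l$ are distinct nonzero multiples of $r+2$. Indeed, the number $(i-l)(2k(i+l)+1)$ determines $i-l$ through its residue modulo $2k$, and then determines $i+l$. Hence the sets

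$$J_i=\{K+p_i-p_l+e:\ l\ne i,\ e\in C_l\}$$

are listed without repetition and are pairwise disjoint. Their union $J$ avoids $K+1,\dots,K+r$ and all numbers up to $p_k+1$. Define

$$\underline Q=\gamma+\sum_l\sum_{e\in C_l}\gamma^{K-p_l+e},\qquad D=\sum_i\gamma^{p_i+1}+\sum_{j\in J}\gamma^j+\sum_{e=1}^r\gamma^{K+e}.$$

Then $0\le\underline Q-\gamma\le\gamma^{p_k+2}$, and

$$\gamma^{p_i}\underline Q=\gamma^{p_i+1}+\sum_{j\in J_i}\gamma^j+\sum_{e\in C_i}\gamma^{K+e}.\tag{6}$$

Let $n=\nu(K+p_k+r)+1$. The only demand is $d_n=D$, and the budget is $\Lambda=D+\sum_i\gamma^{2p_i}$. We call period $n-\nu j$ *position* $j$ and index the variables by positions. The costs are as follows.

| Period | Unit cost | Setup cost |
|---|---|---|
| position $p_i$ | $\gamma^{p_i}+\gamma^{2p_i}/\underline Q$ | $0$ |
| position $p_i+1$ | $0$ | $\gamma^{p_i+1}+\gamma^{2p_i}$ |
| position $j\in J$ | $0$ | $\gamma^j$ |
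| any other | $0$ | $\Lambda+1$ |

The instance has polynomial size. A plan within budget uses only the first three kinds of periods, and it meets the demand exactly when $\sum_j\gamma^jq_j\ge D$.

Put $y_i=q_{p_i}/\underline Q+z_{p_i+1}$, which lies in $\{0\}\cup[1,1+1/\gamma]$. With $J'=J\cup\{p_1+1,\dots,p_k+1\}$, we have

$$\text{cost}-\Lambda=\Big(\sum_j\gamma^jq_j-D\Big)+\sum_{j\in J'}\gamma^j(z_j-q_j)+\sum_i\gamma^{2p_i}(y_i-1).\tag{7}$$

*A feasible plan within budget has $y_i\ge1$ for all $i$.* Otherwise, let $h$ be the first index with $y_h=0$. Positions $p_i$ and $p_i+1$ together deliver at most $\gamma^{p_i}\underline Qy_i$ to period $n$, and the positions in $J$ deliver at most $\sum_{j\in J}\gamma^j$. Feasibility gives $\underline Q\sum_i\gamma^{p_i}y_i\ge\gamma\sum_i\gamma^{p_i}$, whence

$$\sum_i\gamma^{p_i}(y_i-1)\ge-\gamma^{p_k+1}\ge-\gamma^{p_h}/4.$$

The terms with $i>h$ sum to at most $\sum_{i>h}\gamma^{p_i-1}\le\gamma^{p_h}/4$. So the terms with $i<h$, which are nonnegative, sum to at least $\gamma^{p_h}/2$. In particular $h>1$, and

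$$\sum_{i<h}\gamma^{2p_i}(y_i-1)\ge\tfrac12\gamma^{p_{h-1}}\gamma^{p_h}\ge2\gamma^{2p_h}>\sum_{i\ge h}\gamma^{2p_i}.$$

The last term of (7) is then positive. As the first two are nonnegative, the budget is exceeded.

*Conclusion.* For a feasible plan within budget, all three terms of (7) must now vanish. Thus $q_j=z_j$ on $J'$, and there is $x\in\{0,1\}^k$ with $q_{p_i}=\underline Qx_i$ and $z_{p_i+1}=1-x_i$. By (6), the equation $\sum_j\gamma^jq_j=D$ becomes

$$\sum_i\sum_{j\in J_i}(x_i+z_j-1)\gamma^j+\sum_{e=1}^r\Big(\sum_{i:\,e\in C_i}x_i-1\Big)\gamma^{K+e}=0.$$

The exponents are distinct, and the coefficients are integers of modulus at most $2$. Since $2\gamma/(1-\gamma)<1$, all coefficients vanish, so $x$ is an exact cover.

Conversely, let $x$ be an exact cover. Produce $\underline Qx_i$ at position $p_i$, and $1-x_i$ at each position of $J_i\cup\{p_i+1\}$. By (6) and (7), this plan is feasible and costs $\Lambda$. □

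**Remark 1.** Together with [HMP12], this classifies the problem with constant lower and upper production bounds, nonnegative costs, and unbounded storage. Unless $\mathcal P=\mathcal{NP}$, the only rational $\alpha\in(0,1]$ for which it is polynomially solvable is $\alpha=1$.

## 4 Application to heat and power cogeneration

In this section, we turn to the plants that motivate [CKS16], in which a production unit feeds a heat tank of constant size. We show that merely finding a feasible plan is hard, even for a unit which is either off or at full load.

**Theorem 3.** *Deciding whether LS-DET is feasible is strongly $\mathcal{NP}$-hard under Turing reductions. This holds even if $\underline Q=\overline Q=1$, $\overline U=6/5$, $u_0=1/2$, $\alpha=1-1/N$ for an input integer $N\le n$, and every demand is a multiple of $N^{-5}$ in $[0,3]$.*

### 4.1 Steering the reachable set

Let $\rho=\alpha^2$ and $\varepsilon=N^{-2}$. We write the set of storage values reachable at a given time as $\ell+X$. Here $\ell$ is a known reference *level* and $X$ is a set of *offsets*. We may *recenter* at any time, by translating $X$ and adjusting $\ell$. The instance is feasible exactly when the final $X$ is nonempty.

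A period with demand $d$ produces the new level and offsets

$$\ell'=\alpha\ell+1-d,\qquad X'=\big(\alpha X+\{0,-1\}\big)\cap\big[-\ell',\ 6/5-\ell'\big].\tag{8}$$

The summand $0$ corresponds to running the unit, and $-1$ to leaving it off. We describe demands through the levels they produce. Below, levels stay in $[-0.2,1.5]$ and never rise by more than $0.85$ in one period, so the demands lie in $[0,3]$.

We round each demand to a multiple of $N^{-5}$ given the actual current level. Every prescribed level is then attained within $N^{-5}$, and errors do not accumulate. This rounding does not affect the first four of the following moves, each of which follows from (8).

**Hold.** Let $X\subseteq[-\varepsilon,y+\varepsilon]$ with $0\le y\le1$, and use the level $(1-\alpha y)/2$. Running the unit gives values in $[1/(4N),\,1-1/(4N)]$, and leaving it off gives negative ones. The result is $\alpha X$.

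**Branch.** Let $X\subseteq[-\varepsilon,0.15]$, and use the level $1.02$. Both options survive. After recentering, the result is $\alpha X+\{0,1\}$.

**Choice.** Branch, and then use the level $1/2$. Of the four translates $\rho X+\{0,\alpha,-1,\alpha-1\}$, exactly the first and the last survive. After recentering, the result is $\rho X+\{0,1/N\}$.

**Push.** Let $X=E+\{0,y\}$ with $E\subseteq[-\varepsilon,\varepsilon]$ and $y\in[0.45,0.55]$. The level $0.9$ leaves $\alpha E+\{0,\alpha y-1\}$. The level $1.4$ then leaves $\rho E+\{-1,\rho y-\alpha\}$. After recentering, the result is $\rho E+\{0,\rho y+1/N\}$.

**Window.** Let $X\subseteq[-0.1,0.1]$ and $\lambda_1,\lambda_2\in[-0.1,0.1]$. Use $2N+1$ periods. Period $N$ has level $-\alpha^N\lambda_1$, period $2N$ has level $6/5-\alpha^{2N}\lambda_2$, and all the others have level $1/2$.

The unit is forced to run in every period except period $2N$. Leaving it off in that period makes the next one infeasible. Period $N$ removes the original offsets below $\lambda_1$, and period $2N$ removes those above $\lambda_2$.

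In this move the rounding matters. In each of the two groups of $N$ periods in turn, apply Lemma 3 with $r=N$ to the rounding error of the last level, and add the resulting numbers to the demands. The last level becomes correct within $N^{-N-4}$, and the others move by at most $N^{-3}$. The result is

$$\alpha^{2N+1}\big(X\cap[\lambda_1',\lambda_2']\big),\qquad|\lambda_i'-\lambda_i|\le N^{-N}.$$

These moves combine into a block that adds one item of adjustable weight.

**Lemma 5.** *There are rationals $\theta\in[2^{-8},1/2]$, $\mu\in[1/(100N),1/N]$, and $Y_0\in[\sigma,\sigma+10]$, depending only on $B$, with the following property. For every $s\in\{0,1\}^m$ with $|P(s)-Y_0|\le1/N$, there is a sequence of at most $5N$ periods which starts and ends at level $1/2$, up to rounding, and transforms every offset set $E\subseteq[-\varepsilon,\varepsilon]$ into*

$$\theta E+\big\{0,\ \mu(P(s)-Y_0)\big\}.$$

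*The three numbers and the demands are computable in polynomial time.*

*Proof.* We write $E'$ for $E$ multiplied by the appropriate power of $\alpha$. Let $h_1$ be least with $y_0:=\alpha^{h_1}\le1/2$, and put $\beta=y_0^3\in[0.124,0.125]$.

Branch, and then hold $h_1$ times. This gives $E'+\{0,y_0\}$. For $t=m-1,\dots,0$, push if $s_t=1$ and hold twice if $s_t=0$. Each of these steps changes the gap by at most $2/N$, so the gap stays in $[0.45,0.55]$. Then hold $3h_1$ times. We reach $E'+\{0,y\}$, where

$$y=\beta\big(\rho^my_0+P(s)/N\big)\le1/15.$$

Let $h$ be least with $F_h:=N^{-1}\sum_{t=1}^h\rho^{-t}\ge\beta(\rho^my_0+\sigma/N)$. Since $F_h\ge h/N$, we have $h\le N/15$ and $\rho^{-h}\le1.2$. Define $Y_0$ by $F_h=\beta(\rho^my_0+Y_0/N)$. The minimality of $h$ gives $0\le Y_0-\sigma\le1.2/\beta\le10$.

Now make $h$ choices. All intermediate offsets lie in $[-\varepsilon,0.14]$, and we obtain

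$$E'+\{0,\rho^hy\}+\big\{P(s')/N:\ s'\in\{0,1\}^h\big\}.$$

The largest value of $P(s')/N$ is $G=\rho^hF_h\le1/15$. Moreover,

$$\omega:=\rho^hy-G=\rho^h\beta\,(P(s)-Y_0)/N,\qquad|\omega|\le\varepsilon.$$

Recenter at $G$, so that all offsets lie in $[-0.1,0.1]$. The summand $0$ with $s'=(1,\dots,1)$ gives $E'$. The summand $\rho^hy$ with $s'=(0,\dots,0)$ gives $E'+\omega$. Every other offset has modulus at least $\rho^h/N-2\varepsilon\ge0.8/N$. The window $[-1/(2N),1/(2N)]$ therefore keeps exactly $E'+\{0,\omega\}$.

The total length is $H=4h_1+2m+2h+2N+2\le5N$. The claim holds with $\theta=\alpha^H$ and $\mu=\alpha^{2N+1}\rho^h\beta/N$. □

### 4.2 Hardness of production planning

*Proof of Theorem 3.* Suppose that we have a feasibility oracle. Initially, $\ell=1/2$ and $X=\{0\}$.

We first use the oracle to compute sums of powers. After $m'\le m$ choices, the offsets are the numbers $P(s)/N$ with $s\in\{0,1\}^{m'}$. They are multiples of $N^{-2m-1}$ in $[0,B^{-2}]$. If the ends of a window are placed halfway between consecutive multiples, its error $N^{-N}$ has no effect. One oracle call thus decides whether some $s\in\{0,1\}^{m'}$ has $P(s)$ in a given rational interval. Fixing the entry $s_{m'-1}$ leaves a question of the same form for $m'-1$. By Lemma 2, we can therefore compute $s\in\{0,1\}^m$ with $|P(s)-Y|\le\delta$, for any rational $Y$ with $|Y-\sigma|\le25$.

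Compute such vectors $s^1,\dots,s^k$ for the targets $Y_i=Y_0+\theta^iw_i/(N\bar w)$. Each satisfies $|P(s^i)-Y_0|\le1/N$. Starting again from $X=\{0\}$, concatenate their blocks from Lemma 5. By induction, the offsets after $i$ blocks are

$$\frac{\mu\theta^i}{N\bar w}\sum_{j\le i}w_jx_j+\eta_i(x),\qquad x\in\{0,1\}^i,\quad|\eta_i(x)|\le i\mu\delta.$$

They lie in $[-\varepsilon,\varepsilon]$, so the lemma applies at each step.

Let $\Delta=\mu\theta^k/(N\bar w)$, and finish with the window $[(W-\frac12)\Delta,\,(W+\frac12)\Delta]$. Since $\theta^k\ge2^{-B/4}$ and $\bar w\le2^{B/4}$, we have $k\mu\delta+N^{-N}<\Delta/2$. The offset of $x$ therefore survives exactly when $\sum_iw_ix_i=W$. A last oracle call decides the Subset Sum instance. □

We finally apply this to the robust cogeneration problem CHPP-ROB2 of [CKS16]. With a single heat demand scenario, it has the constraints of LS-DET. By [CKS16, Proposition 2], its objective is $\sum_t(a_tq_t+b_tz_t)$ up to a constant. Here $a_t$ is the fuel cost minus the power revenue per unit of heat, and $b_t$ is the fuel cost of activating the unit.

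**Corollary 2.** *With $\alpha$ in the input, CHPP-ROB2 is strongly $\mathcal{NP}$-hard under Turing reductions, even with one scenario, constant prices, and no minimum production level.*

*Proof.* Relax $\underline Q$ to $0$ in an instance of Theorem 3. Set the fuel price and both fuel consumption coefficients to $1$, the power-to-heat ratio to $1/2$, and the power price to $4$. Up to a constant, the objective is $\sum_t(z_t-q_t)\ge0$. The value $0$ is attained exactly when the on/off instance is feasible. □

## 5 Concluding remarks

We have shown that a constant proportional loss makes lot sizing with constant production bounds intractable. The transformation of [CKS16] removes the uncertainty from the cogeneration problem. However, with $\alpha$ in the input, the deterministic problem it leaves has no exact polynomial or pseudopolynomial algorithm unless $\mathcal P=\mathcal{NP}$.

Our instances depend on exponentially small differences between storage values. The results thus concern exact solution, and they do not exclude efficient algorithms that accept a tolerance in the cost or in the storage bounds. We leave open whether Theorems 1 and 3 hold under many-one reductions, and whether the problem without a minimum production level is hard for some fixed $\alpha$.
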